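# The price of nonlinear dynamics in duplicate-free populations of spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can a network of noisy spiking neurons compute when its neurons have no duplicates? For every connectivity matrix of bounded operator norm, and for neurons with refractoriness, adaptation and short-term plasticity, we prove that on a fixed time interval
$$V_{\rm nl}\le K\big(V_{\rm noise}+\sqrt{m\,V_{\rm noise}}\big).$$
Here $V_{\rm nl}$ is the variance of the nonlinear part of the response to a Gaussian stimulus, $V_{\rm noise}$ is the variance due to spike noise, and $m$ is the sum, per neuron, of the fourth powers of the pairwise correlations. It follows that a duplicate-free network whose activity is as high-dimensional as its connectivity is linear up to its own spike noise. The inequality is sharp: with $m$ of order $1/V_{\rm noise}$, networks in which all correlations vanish can emulate nonlinear rate networks with arbitrary weights.

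---

Spikes are noisy, and the classical remedy is redundancy. If each unit of a recurrent rate network (RNN) is represented by $k$ duplicates, the resulting spiking network (SNN) follows the RNN up to a variance of order $1/k$. Schmutz, Brea and Gerstner [1], giving a theoretical basis to an idea of [2], argued that duplicates can be dispensed with. In their disordered model all pairwise correlations vanish, yet spike noise is suppressed because incoming weights have small $\ell^2$ norm. They proved this suppression for one feedforward layer of Poisson neurons, simulated the recurrent case, and left neurons with memory as an open problem. RNNs, however, are useful because they are nonlinear. Whether the new mechanism can replace the classical one depends on whether nonlinearity survives it.

We take the membrane time constant as the unit of time and fix a horizon $T$. Let $Z_j$ count the spikes of neuron $j\le N$, and let $H_j(t)$ be the set of its spike times before $t$. The neuron fires with intensity $\lambda_j(t)=\phi_j(t,h_j(t-),H_j(t))$, using its own independent source of Poisson noise. A spike has efficacy $a_j(t,H_j(t))\in[0,1]$. The potentials are
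$$h(t)=y(t)+J\,o(t),\qquad o_j(t)=\int_0^te^{-(t-s)}a_j(s,H_j(s))\,dZ_j(s),\tag{1}$$
where $y$ contains the filtered external input and the initial condition, and $J$ is any real matrix (self-connections are allowed). We assume that $\phi_j\ge0$ is $C^2$ in the potential and that
$$\phi_j,\ |\partial_h\phi_j|,\ |\partial_h^2\phi_j|\le\Lambda .$$
The dependence of $\phi_j$ and $a_j$ on the spike history need only be measurable. Refractoriness, adaptation and presynaptic short-term plasticity are therefore included.

Let $F_j[u](t)$ be the expectation of $o_j(t)$ for an *isolated* neuron whose potential is clamped to the path $u$. The rate network associated with (1) is
$$x(t)=y(t)+J\,F[x](t),\qquad F[x]=(F_j[x_j])_{j\le N}.\tag{2}$$
For linear-nonlinear-Poisson (LNP) neurons, $a_j=1$ and $\phi_j$ ignores the history. Then (2) is the usual RNN.

The input encodes a random stimulus $z\in\mathbb R^d$ linearly:
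$$y(t)=y_0(t)+A(t)z,\tag{3}$$
with $y_0$ and $A$ continuous. The stimulus is centred, has identity covariance, and satisfies a Poincaré inequality $\operatorname{Var}f(z)\le P\,\mathbb E|\nabla f(z)|^2$. The main example is a standard Gaussian vector, for which $P=1$. In that case we allow $d=\infty$, so that $y$ can be any continuous Gaussian process, including the input used in [1].

Two lines of earlier work bear on this setting.

(i) *Limit theorems.* Results for spiking neurons with memory use mean-field weights of order $1/N$ [3–5]. For diffusions, sharp non-exchangeable estimates are known for nonnegative weights [6]. In equilibrium spin systems, a small normalized Frobenius norm is known to imply mean-field behaviour [7].

(ii) *Linearization in high dimension.* A single nonlinear layer with weakly correlated inputs acts like a linear layer plus noise [8, 9], and the fourth moment of the correlations appears as a hypothesis in [9]. Closest to our subject, Schmutz [10] proved that spikes can transmit the subthreshold potentials of one population to another, which is a linear operation. Spatial averages of weakly dependent nonlinear systems become linear [11]. For recurrent networks with i.i.d. couplings, cavity and diagrammatic calculations show that the covariance matches that of a noisy linear network [12–14]. These results do not say what a recurrent network with *designed or trained* weights can do.

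In this letter we ask how much redundancy any such network needs in order to be both reliable and nonlinear.

For a random vector $X\in\mathbb R^N$, write $\|X\|^2=\mathbb E|X|^2/N$. Let $\ell(t)$ be the best approximation of $x(t)$ in this norm by an affine function of $z$, and set
$$V_{\rm noise}=\sup_{t\le T}\big\|h(t)-\mathbb E[h(t)\mid z]\big\|^2,\qquad V_{\rm nl}=\sup_{t\le T}\|x(t)-\ell(t)\|^2 .$$
Let $Q(t)$ and $C(t)$ be the covariance and correlation matrices of $x(t)$ across stimuli, with $C_{ij}=\delta_{ij}$ if a variance vanishes. In a stationary ergodic state, $C$ is the time-averaged correlation of [1]. Define
$$\varepsilon=\sup_{t,\;i\ne j}|C_{ij}(t)|,\qquad D=\inf_t\frac{N^2}{\sum_{i,j}C_{ij}(t)^2},\qquad m=\sup_t\frac1N\sum_{i\ne j}C_{ij}(t)^4 .$$
A sequence of networks is *duplicate-free* if $\varepsilon\to0$. The participation ratio $D$ is the dimension of the activity. We call $m$ the *effective number of duplicates*: each exact duplicate of a neuron contributes one to its count. Note that $m\le\varepsilon^2N/D$. Finally, let
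$$\beta=\frac1N\sum_{i,j}J_{ij}^2$$
be the mean squared $\ell^2$ norm of the incoming weights.

Our standing conditions are bounded gain, bounded fluctuations and absence of silent neurons:
$$\text{(a) }\|J\|_{\rm op}\le L,\qquad\text{(b) }Q_{jj}(t)\le\sigma^2,\qquad\text{(c) }\mathbb E\big[a_j(t,H_j(t))^2\lambda_j(t)\big]\ge\nu>0,\tag{4}$$
for all $j$ and $t\le T$. Constants $K$ depend only on $L,\sigma,\nu,\Lambda,P,T$ and may change from line to line.

*(I) Rate-based dynamics emerges if and only if $\beta\to0$.*— We first prove (Supplemental Material, SM, Sec. I) that
$$\beta/K\le V_{\rm noise}\le\sup_{t\le T}\|h(t)-x(t)\|^2\le K\beta.\tag{5}$$
Thus (2) is the exact rate equation for recurrent networks of neurons with memory, which answers the question left open in [1]. If $\beta$ does not vanish, no model that is deterministic given the stimulus can be exact.

*(II) Reliable nonlinearity requires $m\gtrsim1/V_{\rm noise}$.*— Our main result (SM Sec. II) is
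$$\boxed{\,V_{\rm nl}\le K\big(V_{\rm noise}+\sqrt{m\,V_{\rm noise}}\big).\,}\tag{6}$$
No randomness or structure is assumed for $J$, and the activity is not assumed to be Gaussian. A network with $V_{\rm nl}$ of order one and small noise must have $m\gtrsim1/V_{\rm noise}$. This is the same count of duplicates that the law of large numbers prescribes.

Suppose now that the activity has extensive dimension, $D\gtrsim N$, or that it fills the range of the connectivity, $D\gtrsim\operatorname{rank}J$. Then (5) and (6) give
$$\sup_{t\le T}\|h(t)-\ell(t)\|^2\le K\,(V_{\rm noise}+\varepsilon).\tag{7}$$
If such a network is duplicate-free and reliable, it is linear.

The model of [1], with $p$ patterns, is no exception. Without using the approximate correlation formula of [1], we prove that it satisfies $V_{\rm nl}\le K(1/p+p/N)^{1/2}$. Retraining its decoding weights at bounded gain cannot change this (SM Sec. III). For LNP neurons, we also prove a version of the bound that allows arbitrarily large $\|J\|_{\rm op}$ and is uniform in time for contracting dynamics (SM Sec. IV).

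*(III) The bound is attained, and it suffices for general rate dynamics.*— Take a rate network with arbitrary weights and a fixed sigmoid $\Psi$ determined by the neuron model. Sigmoidal networks of this form approximate finite-time trajectories of general dynamical systems [15]. In SM Sec. V we build an SNN that satisfies (4), runs $p$ independently driven copies of this network, and has
$$V_{\rm noise}\lesssim p^2/N,\qquad m\lesssim N/p^2,\qquad\varepsilon^2\lesssim(\log N)/p .$$
It is duplicate-free, its noise vanishes, its nonlinear variance does not, and $mV_{\rm noise}$ stays bounded. It escapes (7) because the rank of its connectivity is much larger than the dimension of its activity.

The construction multiplies each signal by a random carrier, as in tensor-product binding [16] and spread-spectrum coding. A single random layer needs about $p^l$ units to represent all polynomials of degree $l$ in $p$ variables [17]. Here, by contrast, the noise is of order $p^2/N$ whatever the degree of the emulated nonlinearity.

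The scope of these results is as follows. The constant in (6) grows exponentially with $T$, so (6) does not exclude nonlinearity that builds up through an instability over very long times. Linearity refers to the stimulus ensemble (3), and the gains of the linear map may depend on that ensemble. The neurons in (III) are asymptotically uncorrelated across stimuli, but they are not independent, and the carrier is a part of the stimulus that stays fixed during a trial.

Within this scope, the two accounts of rate-based dynamics can be compared exactly. Concentration of measure suppresses spike noise in any network with bounded gain and small $\beta$. It also suppresses the nonlinearity of the neurons, unless their correlations add up, in the fourth moment, to as many duplicates as the classical theory requires.

---

# Supplemental Material

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\preceq$ for the positive semidefinite order. Put $B=\Lambda(1+\Lambda)$.

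## I. Rate equations for neurons with memory

The output of a neuron with memory is not its rate plus a martingale in any direct way. The backward equation of the isolated neuron supplies such a decomposition.

**Lemma 1.** *Let $u$ be a continuous path in $\mathbb R^N$ that depends only on $z$. For each $t\le T$,*
$$o(t)-F[u](t)=M(t)+R(t),\qquad|R_j(t)|\le B\int_0^t|h_j-u_j|\,ds.\tag{S1}$$
*Given $z$, the $M_j(t)$ are centred and pairwise uncorrelated, and $\mathbb EM_j(t)^2\le(1+\Lambda)^2\Lambda T$. Under (4c), $\mathbb EM_j(T)^2\ge1/K$. Moreover, for any two scalar paths $v,v'$,*
$$|F_j[v](t)-F_j[v'](t)|\le B\int_0^t|v-v'|\,ds.\tag{S2}$$

*Proof.* Fix $z$, $j$ and $t$. For a finite set $H\subset[0,s]$, let $U(s,H)$ be the expectation of $o_j(t)$ for an isolated neuron that has spike times $H$ on $[0,s]$ and is clamped to $u_j$ on $(s,t]$. For $H\subset[0,s)$, put
$$G(s,H)=U(s,H\cup\{s\})-U(s,H).$$
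Whatever the history, the expected contribution of the spikes in $(s,t]$ lies in $[0,\Lambda(1-e^{-(t-s)})]$. Hence
$$\big|G(s,H)-e^{-(t-s)}a_j(s,H)\big|\le\Lambda\min(1,t-s),\qquad|G|\le1+\Lambda.\tag{S3}$$

Conditioning on the next spike shows that $U(\cdot,H)$ is absolutely continuous after the last time in $H$, with $\partial_sU=-\phi_j(s,u_j(s),H)\,G(s,H)$. Now evaluate $U$ along the spike train of neuron $j$ *in the network*. It starts at $F_j[u_j](t)$, ends at $o_j(t)$, and jumps by $G$ at each spike. Therefore
$$o_j(t)-F_j[u_j](t)=\int_0^tG\,(dZ_j-\lambda_j\,ds)+\int_0^tG\,\big[\lambda_j-\phi_j(s,u_j(s),H_j(s))\big]ds,$$
where $G=G(s,H_j(s))$ is predictable. Call the two terms $M_j(t)$ and $R_j(t)$.

The bound on $R_j$ follows from (S3). The $M_j(t)$ are terminal values of martingales with no common jumps, so they are uncorrelated. Also $\mathbb EM_j(t)^2=\int_0^t\mathbb E[G^2\lambda_j]\,ds$, which gives the upper bound. For $t=T$, (S3) and (4c) give
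$$\mathbb E[G^2\lambda_j]\ge\tfrac12e^{-2(T-s)}\nu-\Lambda^3(T-s)^2 .$$
The right side is at least $\nu/4$ when $T-s\le1/K$, which gives the lower bound.

For (S2), apply (S1) to an isolated neuron with $h_j=v$ and $u_j=v'$, and take expectations. ∎

We have $0\le F_j\le\Lambda$, and $F_j[v](t)$ is continuous in $t$. By (S2) and Picard iteration, (2) has a unique continuous solution.

**Theorem 1.** *Under (4a), $V_{\rm noise}\le\sup_{t\le T}\|h(t)-x(t)\|^2\le K\beta$. If (4c) also holds, then $V_{\rm noise}\ge\beta/K$.*

*Proof.* The first inequality holds because $x$ is a function of $z$. By Lemma 1,
$$\|JM(t)\|^2=\frac1N\sum_{i,j}J_{ij}^2\,\mathbb EM_j(t)^2.\tag{S4}$$
Take $u=x$ in (S1). Then $h-x=JM+JR$, so
$$\|h(t)-x(t)\|\le K\sqrt\beta+LB\int_0^t\|h(s)-x(s)\|\,ds.$$
Grönwall's inequality gives the upper bound.

Next take $u=\bar h:=\mathbb E[h\mid z]$. Multiplying (S1) by $J$ and subtracting the conditional expectation given $z$ yields
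$$h-\bar h=JM+J\big(R-\mathbb E[R\mid z]\big).$$
Hence $\|JM(T)\|\le(1+LBT)\sqrt{V_{\rm noise}}$. By (S4) and Lemma 1, $\|JM(T)\|^2\ge\beta/K$. ∎

## II. Bound on the nonlinear variance

Let $\Pi$ be the orthogonal projection, in $L^2$ of the law of $z$, onto the complement of the affine functions. It acts on vectors componentwise. Write
$$x=\ell+x^\perp,\qquad x^\perp=\Pi x,\qquad\ell_j(t)=\mathbb Ex_j(t)+\Xi_j(t)\cdot z .$$
Let $\Gamma_{jk}(t)=\Xi_j(t)\cdot\Xi_k(t)$, and let $Q^\perp(t)$ be the covariance of $x^\perp(t)$. Orthogonality gives
$$Q=\Gamma+Q^\perp,\qquad\text{so}\qquad0\preceq\Gamma\preceq Q,\quad0\preceq Q^\perp\preceq Q.\tag{S5}$$

The hypothesis concerns the correlations of the true activity $x$, whose law is unknown, whereas we can only compute with $\ell$. The entries of $\Gamma$ need not be smaller than those of $Q$. The order (S5) is enough, however, because by the Schur product theorem entrywise multiplication by a positive semidefinite matrix preserves $\preceq$.

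We use the Poincaré inequality twice, a standard device in the spirit of [18]. For a $C^2$ function $g$ with bounded first and second derivatives,
$$\mathbb E(\Pi g)^2\le\operatorname{Var}\big(g-z\cdot\mathbb E\nabla g\big)\le P\,\mathbb E|\nabla g-\mathbb E\nabla g|^2\le P^2\,\mathbb E\|\nabla^2g\|_F^2.\tag{S6}$$
We only apply (S6) to functions of finitely many linear forms in $z$, so the Gaussian case $d=\infty$ needs no change.

**Lemma 2.** *Fix $t$, and let $\mathbf s=(s_1<\dots<s_q)$ be a Poisson process of rate $\Lambda$ on $[0,t]$. There are $C^2$ functions $f_{j,\mathbf s}:\mathbb R^q\to\mathbb R$, with all first and second partial derivatives bounded by $4q$, such that for every path $v$,*
$$F_j[v](t)=\mathbb E_{\mathbf s}\,f_{j,\mathbf s}\big(v(s_1),\dots,v(s_q)\big).$$

*Proof.* Generate the clamped neuron by thinning. The candidate $s_l$ is accepted with probability $\phi_j(s_l,v_l,H)/\Lambda$, where $v_l=v(s_l)$ and $H$ is the set of earlier accepted candidates. Given $\mathbf s$, the mean output is
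$$f_{j,\mathbf s}(v_1,\dots,v_q)=\sum_{\chi\in\{0,1\}^q}o_j(\chi)\prod_{l=1}^q\pi_l(\chi_l\mid\chi_1,\dots,\chi_{l-1};v_l).$$
Here $o_j(\chi)\in[0,q]$ is the output for the acceptance pattern $\chi$, and each $\pi_l$ is a probability kernel. The variable $v_l$ occurs only in $\pi_l$. Differentiating once or twice in $v_l$ replaces $\pi_l$ by a signed kernel of total absolute mass at most $2$. Summing over $\chi_q,\dots,\chi_1$ in this order gives the bound. ∎

**Theorem 2.** *Under (4a) and (4b),*
$$V_{\rm nl}\le K\big(\beta+\sqrt{\beta m}\big).\tag{S7}$$
*If (4c) also holds, then so does (6).*

*Proof.* Step 1 bounds the nonlinearity created from the affine part $\ell$. Step 2 propagates it through the recurrent dynamics.

*Step 1.* Fix $t$ and $\mathbf s$, using the same $\mathbf s$ for all neurons. Put
$$g_i(z)=\sum_jJ_{ij}\,f_{j,\mathbf s}\big(\ell_j(s_1),\dots,\ell_j(s_q)\big).$$
Then $\nabla^2g_i=\sum_{l,l'}Y_i^{ll'}$, where
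$$Y_i^{ll'}=\sum_jJ_{ij}\,\delta_j\;\Xi_j(s_l)\otimes\Xi_j(s_{l'}),\qquad\delta_j=\partial_l\partial_{l'}f_{j,\mathbf s},\quad|\delta_j|\le4q .$$
Let $S=J^\top J$. For every value of $z$, (S5) and the Schur product theorem give
$$\sum_i\|Y_i^{ll'}\|_F^2=\delta^\top\big(S\circ\Gamma(s_l)\circ\Gamma(s_{l'})\big)\delta\le\delta^\top\big(S\circ Q(s_l)\circ Q(s_{l'})\big)\delta .$$

The diagonal terms on the right sum to at most $16q^2\sigma^4\operatorname{tr}S=16q^2\sigma^4N\beta$. For the other terms we use $\|S\|_F\le L\sqrt{N\beta}$ and
$$\sum_{j\ne k}Q_{jk}(s)^4\le\sigma^8Nm\qquad(s\le T).\tag{S8}$$
By two applications of Cauchy–Schwarz, these terms sum to at most
$$16q^2\,\|S\|_F\Big(\sum_{j\ne k}Q_{jk}(s_l)^2Q_{jk}(s_{l'})^2\Big)^{1/2}\le16q^2\sigma^4NL\sqrt{\beta m}.$$

There are $q^2$ pairs $(l,l')$. The triangle inequality and (S6) therefore give
$$\|\Pi g\|\le4P\sigma^2q^3\big(\beta+L\sqrt{\beta m}\big)^{1/2}.$$
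Since $q$ is Poisson with mean at most $\Lambda T$, averaging over $\mathbf s$ with Lemma 2 yields
$$\|\Pi JF[\ell](t)\|\le K\big(\beta+\sqrt{\beta m}\big)^{1/2}.\tag{S9}$$

*Step 2.* Since $\Pi y=0$, equation (2) gives
$$x^\perp=\Pi J\big(F[x]-F[\ell]\big)+\Pi JF[\ell].$$
By (S2) and (S9),
$$\|x^\perp(t)\|\le LB\int_0^t\|x^\perp(s)\|\,ds+K\big(\beta+\sqrt{\beta m}\big)^{1/2}.$$
Grönwall's inequality proves (S7). Inequality (6) follows from $\beta\le KV_{\rm noise}$ (Theorem 1). ∎

**Corollary 1.** *Assume (4), and suppose that $D\ge c\,\operatorname{rank}J$ for some $c>0$ (for example, $D\ge cN$). Then (7) holds, with $K$ depending also on $c$.*

*Proof.* We have $\beta\le L^2\operatorname{rank}J/N$ and $m\le\varepsilon^2N/D$. Hence $\beta m\le L^2\varepsilon^2/c$. Combine Theorems 1 and 2. ∎

Two features of the proof of Theorem 2 are useful. First, $m$ enters only through (S8). Second, $\sigma$ and $m$ may be computed from the spiking potentials $h$ instead of $x$. To see this, replace $\ell$ by the affine projection $\ell'$ of $h$. Then $\operatorname{Cov}\ell'\preceq\operatorname{Cov}h$, and $\|x-\ell'\|\le\|x^\perp\|+K\sqrt\beta$ by Theorem 1, so both steps go through.

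## III. Linearity of the disordered model

Let $\xi$ be an $N\times p$ matrix of independent standard normal entries, with rows $\xi_i$. The input of [1] has the form
$$y_i(t)=\mathbf 1_{i\le N/2}\;\xi_i\cdot u(t),$$
where $u$ is a continuous Gaussian process with $\operatorname{Cov}u(t)\preceq(\sigma_0^2/p)\,\mathrm{Id}$. The connectivity of [1] is $\xi W$ with its diagonal removed. There $W=(\phi(\xi)-a)^\top/(cN)$, and $a$ and $c$ are the mean and variance of $\phi(\xi_{11})$.

**Theorem 3.** *Let $\log N\le p\le N/16$. With probability tending to one over $\xi$ as $N\to\infty$, the bound*
$$V_{\rm nl}\le K\,(1/p+p/N)^{1/2}$$
*holds simultaneously for all $J=\xi W$, $W\in\mathbb R^{p\times N}$, with $\|J\|_{\rm op}\le L$. Here $K$ depends only on $L,\Lambda,\sigma_0,T$. The bound also holds for the connectivity of [1], with $K$ depending on $\phi,\sigma_0,T$.*

*Proof.* By standard Gaussian estimates [19], the following hold with probability tending to one:

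- the singular values of $\xi$ lie in $[\sqrt N/2,\,2\sqrt N]$;
- $|\xi_i|^2\le10p$ for all $i$;
- $\sum_j(\xi_j\cdot v)^4\le K(N+p^2)|v|^4$ for all $v\in\mathbb R^p$.

The last follows from Chevet's inequality, which gives $\mathbb E\|\xi\|_{\ell^2\to\ell^4}\le\sqrt p+(3N)^{1/4}$, and from Gaussian concentration.

On this event $\|A(t)\|_{\rm op}\le K\sqrt{N/p}$. By (S2) and Grönwall's inequality, $z\mapsto x(t)$ is $K\sqrt{N/p}$-Lipschitz. Write $x-y=\xi\kappa$ with $\kappa=WF[x]$. Then $\kappa(t)$ is $K/\sqrt p$-Lipschitz in $z$, and the Poincaré inequality gives $\operatorname{Cov}\kappa(t)\preceq(K/p)\,\mathrm{Id}$.

Each $x_i$ equals $\xi_i\cdot\kappa$ or $\xi_i\cdot(\kappa+u)$. So $Q_{ij}=\xi_i^\top\Sigma\,\xi_j$, where $\Sigma$ is one of four matrices of norm at most $K/p$, according to the halves containing $i$ and $j$. Hence
$$Q_{ii}\le K,\qquad\sum_jQ_{ij}^4\le K(N+p^2)/p^2 .$$
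Thus (4b) holds, and (S8) holds with $K(1+N/p^2)$ in place of $m$. Since $\beta\le L^2p/N$, the proof of (S7) gives the claim.

For the choice of $W$ in [1], the matrix $\phi(\xi)-a$ has independent, centred, bounded entries. Its norm is therefore at most $K\sqrt N$ with probability tending to one [19], and $\|\xi W\|_{\rm op}\le K$. The diagonal entries of $\xi W$ are bounded by $K|\xi_i|\sqrt p/N\le Kp/N$. Since $F$ is bounded, Grönwall's inequality shows that removing them changes $x(t)$ by at most $Kp/N$ in the norm $\|\cdot\|$. ∎

## IV. Large weights and long times

For LNP neurons, the bound on the weights can be replaced by a condition on the dynamics that they implement. Let $\mathcal E$ be a linear subspace containing the range of $J$ and all values of $y$. Write $\phi(u)=(\phi_j(t,u_j))_j$, and assume that for all $t$,
$$(u-v)\cdot J\big(\phi(u)-\phi(v)\big)\le L|u-v|^2\qquad(u,v\in\mathcal E).\tag{S10}$$
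This permits arbitrarily strong negative feedback and arbitrarily large weights whose effects cancel.

**Theorem 4.** *For LNP neurons satisfying (4b) and (S10),*
$$V_{\rm nl}\le g^2\beta+g\sigma\sqrt{\varepsilon\beta N/D},\qquad g=2P\Lambda\sigma^2\int_0^Te^{2(L-1)s}\,ds .$$
*If $L<1$, then $g\le P\Lambda\sigma^2/(1-L)$ for every $T$.*

*Proof.* We have $x^\perp(0)=0$ and $\frac{d}{dt}x^\perp=-x^\perp+\Pi J\phi(x)$. Put $\psi(t)=\|x^\perp(t)\|^2$, $\rho=\Pi\phi(\ell)$ and $X=\mathbb E[\rho\,(x^\perp)^\top]$. Both $x$ and $\ell$ take values in $\mathcal E$, so (S10) gives
$$\psi'\le2(L-1)\psi+\frac2N\operatorname{tr}(JX)\le2(L-1)\psi+2\sqrt{\beta/N}\,\|X\|_F.\tag{S11}$$

Let $Q^\rho$ be the covariance of $\rho$, let $\delta_j=\partial_h^2\phi_j(t,\ell_j)$, and put $c_1=P^2\Lambda^2\sigma^4$. Applying (S6) to linear combinations of the $\phi_j(t,\ell_j)$, and then (S5), we obtain
$$Q^\rho\preceq P^2\,\Gamma\circ\Gamma\circ\mathbb E[\delta\delta^\top]\preceq P^2\,Q\circ Q\circ\mathbb E[\delta\delta^\top]\preceq c_1\mathrm{Id}+O .$$
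Here $O$ is the off-diagonal part of the third matrix. It satisfies $|O_{jk}|\le c_1C_{jk}^2$, so $\|O\|_F\le c_1\varepsilon N/\sqrt D$. By (S5), we also have $\|Q^\perp\|_F\le\|Q\|_F\le\sigma^2N/\sqrt D$.

The quantity $\|X\|_F^2$ is the trace of the product of the operators $\sum_j\rho_j\otimes\rho_j$ and $\sum_jx_j^\perp\otimes x_j^\perp$ on $L^2$. Their nonzero eigenvalues are those of $Q^\rho$ and $Q^\perp$. Writing $\mathrm{eig}_k$ for the $k$th largest eigenvalue, von Neumann's trace inequality gives
$$\|X\|_F^2\le\sum_k\mathrm{eig}_k(Q^\rho)\,\mathrm{eig}_k(Q^\perp)\le c_1N\psi+\|O\|_F\|Q^\perp\|_F\le c_1N\big(\psi+\sigma^2\varepsilon N/D\big).$$
Integrating (S11) yields $V_{\rm nl}^2\le g^2\beta\,(V_{\rm nl}+\sigma^2\varepsilon N/D)$. Solving this quadratic inequality proves the theorem. ∎

Condition (S10) was used only for the pair $(x,\ell)$. In the two-layer feedforward model of [1], the first-layer potentials are affine, so $J(\phi(x)-\phi(\ell))=0$. For that model, Theorem 4 holds with $L=0$ for every weight matrix.

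## V. Duplicate-free emulation of nonlinear networks

We use LNP neurons with the transfer function of [1], $\phi(u)=\frac12(1+\tanh(u-2))$. With $\zeta$ a standard normal variable, put
$$\Psi(r)=\mathbb E[\zeta\phi(r\zeta)]=r\,\mathbb E\phi'(r\zeta),\qquad\Phi(r)=\mathbb E\phi(r\zeta).$$
The function $\Psi$ is a bounded odd sigmoid with $0<\Psi'\le\frac12$. The function $\Phi$ is Lipschitz and strictly increasing in $|r|$.

The target is any network of $n$ units,
$$\dot r=-r+W\Psi(r)+b+I(t),\qquad r(0)=r_0,\tag{S12}$$
where $I$ is a continuous centred Gaussian process with $\mathbb EI_a(t)^2=\sigma_0^2>0$. We assume that $\mathbb Er_a(t)^2>0$ for all $a\le n$ and $t\in[0,T]$.

Let $(I^\mu,r^\mu)$, $\mu\le p$, be independent copies of $(I,r)$. Let the carrier $w\in\mathbb R^p$ be an independent standard Gaussian vector. The stimulus consists of the $I^\mu$ and $w$. In this section, $K$ depends only on the target and on $T$.

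**Theorem 5.** *For all large $p$ and every integer $k$ with $p^4\le k\le e^{\sqrt p}$, there is an SNN with $N=2npk$ neurons and Gaussian input that has the following properties.*

1. *It satisfies (4) with constants independent of $p$ and $k$, and $V_{\rm noise}\le Kp^2/N$.*
2. *It has $\varepsilon^2\le K(\log N)/p$, $\;m\le KN/p^2$ and $p/K\le D\le Kp$.*
3. *It contains disjoint groups $\mathcal B_{a\mu}$ of $k$ neurons, for $a\le n$ and $\mu\le p$. Each $i\in\mathcal B_{a\mu}$ has a fixed vector $\eta_i$ of norm $1+o(1)$ such that*
$$\sup_{t\le T}\mathbb E\big(h_i(t)-r_a^\mu(t)\,\eta_i\cdot w\big)^2\le K/p .$$
4. *The mean firing rate of each group reads out the target without the carrier:*
$$\int_0^T\mathbb E\Big(\frac1k\sum_{i\in\mathcal B_{a\mu}}\phi(h_i(t))-\Phi(r_a^\mu(t))\Big)^2dt\le K/p .$$

*As $p\to\infty$, we have $\varepsilon\to0$, $V_{\rm noise}\to0$ and $mV_{\rm noise}\le K$, while*
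$$V_{\rm nl}\to\sup_{t\le T}\frac1{2n}\sum_a\operatorname{Var}r_a(t)>0 .$$

*Proof.* Besides the groups $\mathcal B_{a\mu}$, take $n$ groups $\mathcal A_a$ of $pk$ neurons each. Draw independent *encoders* with law $\mathcal N(0,\mathrm{Id}_p/p)$: a vector $\eta_j$ for every neuron, and a vector $\theta_j$ for every neuron of the groups $\mathcal A_a$. Set $\theta_j=0$ for the other neurons. Write $\mathbf I_a=(I_a^\mu)_{\mu\le p}$ and
$$\gamma=\mathbb E\phi''\big(\sqrt{1+\sigma_0^2}\,\zeta\big).$$
We have $\gamma>0$. Indeed, $\phi''(2-v)=-\phi''(2+v)>0$ for $v>0$, and a centred Gaussian density is larger at $2-v$ than at $2+v$.

A neuron $j\in\mathcal A_a$ receives no synapses and has input $y_j=\theta_j\cdot\mathbf I_a(t)+\eta_j\cdot w$. A neuron $i\in\mathcal B_{a\mu}$ has input $y_i=(e^{-t}r_{0,a}+(1-e^{-t})b_a)\,\eta_i\cdot w$ and incoming weights
$$J_{ij}=\frac pk\,(\eta_i\cdot\eta_j)\times\begin{cases}W_{aa'}&j\in\mathcal B_{a'\mu},\\\theta_{j\mu}/\gamma&j\in\mathcal A_a,\\0&\text{otherwise.}\end{cases}$$
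In the rate network, $x_i=\eta_i\cdot v_{a\mu}$ for $i\in\mathcal B_{a\mu}$, where $v_{a\mu}(0)=r_{0,a}w$ and
$$\dot v_{a\mu}=-v_{a\mu}+b_aw+\frac pk\sum_{a'}W_{aa'}\sum_{j\in\mathcal B_{a'\mu}}\eta_j\,\phi(\eta_j\cdot v_{a'\mu})+\frac p{\gamma k}\sum_{j\in\mathcal A_a}\theta_{j\mu}\eta_j\,\phi(y_j).\tag{S13}$$
Below we impose conditions on the encoders. Three of them have probability at least $0.9$ each, and the others have probability tending to one. We fix a realization that satisfies all of them.

*Step 1: norms.* Consider the matrices
$$\frac pk\sum_{j\in\mathcal B_{a\mu}}\eta_j\eta_j^\top,\qquad\frac pk\sum_{j\in\mathcal A_a}(\theta_j\otimes\eta_j)(\theta_j\otimes\eta_j)^\top.\tag{S14}$$
Each has mean $\mathrm{Id}$. By independence, their expected squared Frobenius deviations are at most $3p^2/k$ and $9p^3/k$, respectively. The sum over all groups is at most $Kp^3/k\to0$. So we may assume that all of them have spectrum in $[\frac12,2]$.

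The two nonzero blocks of $J$ factor through the matrices with rows $\eta_j$ and $\theta_j\otimes\eta_j$, which have norm at most $\sqrt{2k/p}$ in each group. Hence $\|J\|_{\rm op}\le2\|W\|_{\rm op}+2/\gamma$, and the right side of (S13) is $K$-Lipschitz in $v$. Since $\operatorname{rank}J\le np^2$, we get $\beta\le Kp^2/N$.

Theorem 1 now gives $V_{\rm noise}\le Kp^2/N$ and $\mathbb E|h-x|^2\le Kp^2$.

By Bernstein's inequality and a union bound, we may assume that all inner products $\eta_i\cdot\eta_j$ and $\theta_i\cdot\theta_j$, including those with $i=j$, are within $K\sqrt{(\log N)/p}$ of their means. By Markov's inequality, we may assume that
$$\sum_{i\ne j}\big[(\eta_i\cdot\eta_j)^l+(\theta_i\cdot\theta_j)^l\big]\le KN^2p^{-l/2}\qquad(l=2,4).\tag{S15}$$

On each group $\mathcal B_{a\mu}$, the difference $h_i-x_i$ has the form $\eta_i\cdot\tilde v$ with a common vector $\tilde v$. The lower spectral bound in (S14) gives $|\tilde v|^2\le(2p/k)|h-x|^2$. On the groups $\mathcal A_a$, $h_i=x_i$. Thus, for every neuron,
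$$\mathbb E(h_i-x_i)^2\le Kp^3/k\le K/p.\tag{S16}$$

*Step 2: averaging over the encoders.* Gaussian integration by parts gives
$$p\,\mathbb E_\eta[\eta\,\phi(\eta\cdot v)]=v\,\mathbb E_\zeta\phi'\big(|v|\zeta/\sqrt p\big),$$
$$p^2\,\mathbb E_{\theta,\eta}\big[\theta_\mu\eta\,\phi(\theta\cdot\mathbf I_a+\eta\cdot w)\big]=I_a^\mu\,w\;\mathbb E_\zeta\phi''(\varrho_a\zeta),$$
where $\varrho_a^2=(|\mathbf I_a|^2+|w|^2)/p$. Put $\omega=|w|/\sqrt p$. If the sums over $j$ in (S13) are replaced by their means, the solution is therefore $\bar v_{a\mu}=\bar r_a^\mu w$, where $\bar r^\mu(0)=r_0$ and
$$\frac{d}{dt}\bar r_a^\mu=-\bar r_a^\mu+b_a+\sum_{a'}W_{aa'}\frac{\Psi(\omega\bar r_{a'}^\mu)}\omega+\frac{\mathbb E_\zeta\phi''(\varrho_a\zeta)}\gamma\,I_a^\mu.\tag{S17}$$

The path $\bar v$ is independent of the encoders. Evaluated along it, each normalized sum in (S13) deviates from its mean by at most $Kp^2/k$ in mean square. Sum over $(a,\mu)$ and integrate over time and stimulus. By Markov's inequality, we may assume that the resulting total is at most $Kp^3/k$. Grönwall's inequality then gives
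$$\sum_{a,\mu}\mathbb E|v_{a\mu}(t)-\bar v_{a\mu}(t)|^2\le K/p\qquad(t\le T).$$
Define $\bar x_i=\bar r_a^\mu\,\eta_i\cdot w$ on $\mathcal B_{a\mu}$ and $\bar x_i=x_i$ on $\mathcal A_a$. For every neuron,
$$\mathbb E(x_i-\bar x_i)^2\le K/p.\tag{S18}$$

*Step 3: comparison with the target.* The function $r\mapsto\Psi(\omega r)/\omega$ is $\frac12$-Lipschitz and differs from $\Psi(r)$ by at most $Kr^2|\omega-1|$. The coefficient of $I_a^\mu$ in (S17) differs from $1$ by at most $K|\varrho_a-\sqrt{1+\sigma_0^2}|$. Each moment of
$$r_a(t),\qquad I_a(t),\qquad\sqrt p\,(\omega-1),\qquad\sqrt p\,\Big(\varrho_a(t)-\sqrt{1+\sigma_0^2}\Big)$$
is bounded uniformly in $p$ and $t\le T$. Comparing (S17) with (S12), the inequalities of Grönwall and Hölder give
$$\mathbb E\big(\bar r_a^\mu(t)-r_a^\mu(t)\big)^4\le K/p^2.\tag{S19}$$

Property 3 follows from (S16), (S18) and (S19). These bounds also give $\mathbb Ex_i^2\le K$ and $\mathbb Eh_i^2\le K$ for all $i$. The first is (4b). The second implies (4c), because $\phi$ is positive and increasing. This completes property 1.

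For property 4, note that over the encoders $k^{-1}\sum_{i\in\mathcal B_{a\mu}}\phi(\bar x_i)$ has mean $\Phi(\omega\bar r_a^\mu)$ and variance at most $1/k$. By Markov's inequality, we may assume that its squared deviation, summed over groups and integrated over time and stimulus, is at most $Kp/k$. Since $\phi$ and $\Phi$ are Lipschitz, property 4 follows from (S16), (S18), (S19) and the moment bounds above.

*Step 4: correlations.* By (S17), $\bar r$ depends on $w$ only through $|w|$. Given $|w|$ and the $I^\mu$, the vector $w$ is centred with covariance $\omega^2\mathrm{Id}$. Put $c_i=\bar r_a^\mu$ on $\mathcal B_{a\mu}$ and $c_i=1$ on $\mathcal A_a$. Then $\bar x$ is centred, and
$$\mathbb E[\bar x_i\bar x_j]=\mathbb E[c_ic_j\omega^2]\;\eta_i\cdot\eta_j+\mathbb E[I_aI_{a'}]\;\theta_i\cdot\theta_j ,$$
where the last term is present only for $i\in\mathcal A_a$ and $j\in\mathcal A_{a'}$.

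By continuity, $\mathbb Er_a(t)^2\ge1/K$ on $[0,T]$. With (S18) and (S19), this shows that all variances $Q_{ii}(t)$ lie in $[1/K,K]$ for large $p$, and that
$$|C_{ij}(t)|\le K\big(|\eta_i\cdot\eta_j|+|\theta_i\cdot\theta_j|+p^{-1/2}\big).$$
The inner-product bounds of Step 1, including (S15), now give the bounds on $\varepsilon$ and $m$ and the lower bound on $D$. The block of $C$ formed by the groups $\mathcal A_a$ has trace $N/2$ and rank at most $(n+1)p$, so $D\le Kp$. This proves property 2.

Finally, $r^\mu$ is independent of $w$, so
$$\Pi\big(r_a^\mu\,\eta_i\cdot w\big)=(r_a^\mu-\mathbb Er_a^\mu)\,\eta_i\cdot w .$$
The potentials in the groups $\mathcal A_a$ are affine. The limit of $V_{\rm nl}$ therefore follows from (S18) and (S19). It is positive because, by (S12), a deterministic $r$ would force $I$ to be deterministic. ∎
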